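# Contextual Bandits with a Dominant Objective and Unknown Smoothness: Exact Exponents and a Jump to Linear Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the contextual multi-armed bandit with a dominant objective (CMAB-DO) of Tekin and Turğay, a second objective breaks ties in the first. Their algorithm, MOC-MAB, uses the Hölder exponent $\alpha$ of the expected rewards to decide what counts as a tie. We ask what can be achieved when $\alpha$ is unknown. We determine all attainable exponents of the 2-dimensional (2D) regret as functions of $\alpha$, both for contexts fixed in advance and for contexts that react to past rewards. The answer is discontinuous in $\alpha$. With fixed contexts in dimension $d$, one algorithm is minimax optimal up to logarithms for all $\alpha$ from $\max\{1/2,d/(d+2)\}$ to $1$. Below that threshold, every algorithm that is optimal at $\alpha=1$ has linear regret. With reactive contexts the threshold is $d/(d+1)$, and no algorithm is optimal at two values of $\alpha$. In that model we also prove that the exponent $(2\alpha+d)/(3\alpha+d)$ of MOC-MAB cannot be improved, even when $\alpha$ is known.

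**Index Terms:** Contextual MAB, dominant objective, lexicographic optimality, unknown smoothness, regret lower bounds.

## I. Introduction

Many sequential decision problems rank their objectives. A transmitter, for example, may want the most reliable of the channels that maximize throughput. CMAB-DO [1] models such problems when a $d$-dimensional context is revealed before each decision. For $\alpha$-Hölder expected rewards, MOC-MAB [1] has regret $\tilde O(T^{(2\alpha+d)/(3\alpha+d)})$ in both objectives.

MOC-MAB uses $\alpha$ twice. The first use is to choose a partition of the context set. With one objective, a mistake here only degrades the rate: a standard bandit algorithm run in each of $T^{2b-1}$ cubes has regret $\tilde O(T^b+T^{1-(2b-1)\alpha/d})$, which is sublinear for every $\alpha$ when $1/2<b<1$. The second use is to set a *margin of tolerance*, within which arms are treated as tied in the dominant objective. A mistake here can discard the optimal arm, at a constant cost per round. We ask whether a learner can do without this knowledge.

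The answer involves two exponents,
$$
s(\alpha):=\frac{\alpha+d}{2\alpha+d},\qquad h(\alpha):=\max\Big\{1-\frac{\alpha}{d},\ \frac{2\alpha+d}{4\alpha+d}\Big\}<s(\alpha).
$$
The first is the minimax exponent of the single-objective problem. For $b\in[2/3,1]$ define
$$
\theta^{\rm ob}_b(\alpha):=\begin{cases}\max\{b,\ s(\alpha)\}&\text{if }h(\alpha)\le b,\\ 1&\text{otherwise,}\end{cases}\tag{1}
$$
$$
\theta^{\rm re}_b(\alpha):=\begin{cases}\max\Big\{b,\ 1-\dfrac{b\alpha}{2\alpha+d}\Big\}&\text{if }s(\alpha)\le b,\\ 1&\text{otherwise.}\end{cases}\tag{2}
$$
We prove that a learner can have 2D regret $T^{\theta(\alpha)+o(1)}$ for all $\alpha$ at once **if and only if** $\theta\ge\theta_b$ for some $b$. The family (1) applies to oblivious contexts, and (2) to reactive contexts. Thus any polynomially sublinear guarantee on smooth instances forces linear regret on some Hölder class, and the passage to linear regret is a jump whose location we find exactly.

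Our algorithm never tries to identify ties. It maximizes a weighted sum of the objectives, and halves the weight of the second only after verifying that it has lost a prescribed amount in the first. That loss certifies a surplus in the second objective, which pays for the ties missed afterwards. Our lower bound for reactive contexts always presents a context at which the next reward is a fair coin under the posterior. A rough instance then looks exactly like a constant one.

Section II reviews earlier work, and Section III sets up the problem. The algorithm and its analysis occupy Sections IV and V. Section VI contains the lower bounds and the characterization, and Section VII concludes.

## II. Related Work

Table I places our results next to the closest known bounds.

**Table I.** Regret exponents for Hölder contextual bandits.

| Work | Objectives | Needs $\alpha$ | Exponent | Matching lower bound |
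|---|---|---|---|---|
| [2], [3] | One | Yes | $s(\alpha)$ | Yes |
| MOC-MAB [1] | Two | Yes | $(2\alpha+d)/(3\alpha+d)$ | Proved here for reactive contexts |
| This paper, oblivious contexts | Two | No | $\theta_b^{\rm ob}(\alpha)$ | Yes |
| This paper, reactive contexts | Two | No | $\theta_b^{\rm re}(\alpha)$ | Yes |

### A. The Lexicographic MAB

Without contexts, Hüyük and Tekin [4] obtain $\tilde O(T^{2/3})$ priority-based regret, and observe that a tie can never be confirmed from data. Xue et al. [5] prove upper and lower bounds for lexicographic Lipschitz bandits in terms of a parameter that limits the trade-off between objectives. Under such a limit, a fixed weighted sum of the objectives suffices [6]. CMAB-DO has no such limit, and none of these works treats unknown smoothness.

### B. Unknown Smoothness

Adaptation has a polynomial cost in continuum-armed bandits [7]. Hadiji [8] finds all attainable rate functions for that problem, and we borrow his formulation. Gur, Momeni and Wager [9] study contextual bandits under a margin condition. They show that costless adaptation fails in general and is possible under self-similarity. These problems have one objective, and the optimal rate functions in [8] are continuous.

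The two terms of $h$ have counterparts in statistics. One reflects the nonparametric testing rate [10], which limits honest adaptive confidence balls to a factor of two in smoothness [11]. The other reflects roughness hidden between design points, as in variance estimation [12]. Recent papers study bandits that must also report confidence intervals [13], [14]. Here no interval is requested, but the second objective imposes a similar constraint.

### C. Borrowed Techniques

We select arms by inverse gap weighting [15], [16]. Enlarging a model when a quadratic statistic detects misfit follows [17]. Our monitors use uniform exploration as in [18], and randomly scheduled checks at several scales as in [19]. The reactive lower bound is inspired by posterior matching in feedback communication [20], [21].

## III. Problem Description

### A. System Model

There are $K\ge2$ arms, forming a set $\mathcal A$. In round $t\le T$ the learner sees $x_t\in[0,1]^d$, selects $a_t\in\mathcal A$, and receives $(r^1_t,r^2_t)$. Given the past, this vector is drawn from a fixed distribution that depends on $(x_t,a_t)$ and has mean $(\mu^1_{a_t}(x_t),\mu^2_{a_t}(x_t))$. We take rewards in $[0,1]^2$, as in the applications of [1].

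For $\alpha\in(0,1]$ and $L>0$, the class $\mathcal H(\alpha,L)$ consists of the instances with
$$|\mu^i_a(x)-\mu^i_a(x')|\le L\|x-x'\|^\alpha\quad\text{for all }i,a,x,x'.$$
An instance is *constant* if its means do not depend on $x$. Constant instances belong to every class.

The model of [1] places no restriction on context arrivals. We distinguish two arrival models.

- **Oblivious:** $x_1,\dots,x_T$ is an arbitrary sequence fixed in advance.
- **Reactive:** $x_t$ is an arbitrary function of the earlier contexts, arms and rewards.

### B. Definitions of the 2D Regret and the Attainable Exponents

An optimal arm $a^*(x)$ maximizes $\mu^2_a(x)$ among the maximizers of $\mu^1_a(x)$. Write $\mu^i_*(x):=\mu^i_{a^*(x)}(x)$. The components of the 2D regret [1] are
$$\mathrm{Reg}^i(T):=\sum_{t=1}^T\big(\mu^i_*(x_t)-\mu^i_{a_t}(x_t)\big),\qquad i=1,2.$$
The terms of $\mathrm{Reg}^2$ can be negative. For a given algorithm and arrival model, let $\mathcal R_T(\alpha,L)$ be the supremum of $\max_i\mathbb E[\mathrm{Reg}^i(T)]$ over $\mathcal H(\alpha,L)$ and over context arrivals.

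**Definition 1.** A function $\theta:(0,1]\to[0,1]$ is *attainable* in an arrival model if some algorithm, given only $T$, $d$ and $\mathcal A$, satisfies $\mathcal R_T(\alpha,L)\le T^{\theta(\alpha)+o(1)}$ for every $\alpha$ and $L$.

We write $\tau(\alpha):=h(\alpha)$ for oblivious contexts and $\tau(\alpha):=s(\alpha)$ for reactive contexts.

## IV. The Learning Algorithm

The weight halving algorithm, WH-MAB, has one parameter $b\in[2/3,1)$. Put
$$B:=T^b,\qquad \epsilon:=B/T,\qquad \Lambda:=\lceil\ln^2T\rceil .$$
Let $\mathcal P_\ell$, $\ell\ge0$, be the nested dyadic partitions of $[0,1]^d$ into $M_\ell:=2^{\ell d}$ cubes. For $z\ge1$, let $\ell(z)$ be the largest $\ell$ with $M_\ell\le z$. The average of an empty set is zero.

WH-MAB works in *phases*. Each phase has a budget $U\in[B,T]$ and a weight $\lambda\in(0,1]$, and discards all earlier data. It has three components:

- a *recommender*, which learns the weighted reward $y_t:=(r^1_t+\lambda r^2_t)/2$;
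- an *alarm*, which rings when the budget is too small;
- a *monitor*, which maintains a lower bound $G$ on the dominant regret of the recommendations.

**Algorithm 1: WH-MAB**

1. Set $U=B$ and $\lambda=1$, and start a phase.
2. In each round:
   1. Observe $x_t$ and draw a recommendation $\hat a_t$ from (3).
   2. Independently label the round *training*, *test* or *probe*, each with probability $1/3$.
   3. If it is a probe round that the monitor *audits*, select $a_t$ uniformly from $\mathcal A$. Otherwise select $a_t=\hat a_t$.
   4. Give the reward to the recommender (training), the alarm (test) or the monitor (probe).
   5. If the alarm rings, set $U\leftarrow\min\{2U,T\}$ and $\lambda\leftarrow1$, and start a phase.
   6. Otherwise, if $G\ge3\Lambda^4U$, set $\lambda\leftarrow\lambda/2$ and start a phase.

In the descriptions below, rounds are numbered from the start of the phase.

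### A. The Recommender

Let $M:=U^2/T$ and $\gamma:=T/U$, so that $\gamma M=U$. Let $\hat\nu_{t,a}$ be the average of $y$ over earlier training rounds with arm $a$ whose context lies in the same cube of $\mathcal P_{\ell(M)}$ as $x_t$. Fix a maximizer of $\hat\nu_{t,\cdot}$. Every other arm is recommended with probability
$$\pi_{t,a}:=\frac1{K+\gamma(\max_{a'}\hat\nu_{t,a'}-\hat\nu_{t,a})},\tag{3}$$
and the maximizer receives the remaining probability.

### B. The Alarm

For reactive contexts the alarm is switched off. For oblivious contexts, let $k:=\ell(\min\{T,M^2\})$.

In a test round $t$, consider the earlier test rounds with arm $\hat a_t$. Take the smallest dyadic cube of depth at most $k$ that contains $x_t$ and the context of at least one of them. Let $P_t$ be the set of these rounds with context in that cube, with $P_t=\emptyset$ if there are no such rounds. Let $z_t$ be the average of $y$ over $P_t$. The alarm rings after round $n$ if
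$$Q_n:=\sum_{\text{test }t\le n}(y_t-\hat\nu_{t,\hat a_t})(z_t-\hat\nu_{t,\hat a_t})>\Lambda^3M .$$

### C. The Monitor

For an audited round and an arm $a$, put
$$Z_t(a):=Kr^1_t\big(\mathbf 1\{a_t=a\}-\mathbf 1\{a_t=\hat a_t\}\big).$$
This is an unbiased estimate of $\mu^1_a(x_t)-\mu^1_{\hat a_t}(x_t)$.

*Reactive contexts.* Each probe round is audited independently with probability $\epsilon$. With $w_\ell:=\Lambda^2T\sqrt{M_\ell/B}$, set
$$G_n:=\max_{\ell\le\ell(B)}\ \max_{\phi}\Big(\frac3\epsilon\sum_{\text{audited }t\le n}Z_t(\phi(x_t))-w_\ell\Big)^+ .$$
Here $\phi$ ranges over maps from contexts to arms that are constant on the cubes of $\mathcal P_\ell$. The inner maximum can be computed cube by cube.

*Oblivious contexts.* A *scale* is a pair $(\ell,\delta)$ with $\ell\le\ell(T)$ and $\delta\in\{1,\frac12,\frac14,\dots\}\cap[\epsilon,1]$. For each scale, cube $p\in\mathcal P_\ell$ and arm $a$, cut the probe rounds with $x_t\in p$ and $\hat a_t=a$ into consecutive *blocks* of $\Lambda/\delta^2$ rounds.

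When a block opens, it is *marked* independently with probability $\epsilon$. A round is audited if it belongs to a marked block of some scale. A completed marked block $I$ is *flagged* if $\max_{a'}\sum_{t\in I}Z_t(a')\ge2\Lambda/\delta$. If $F_n^{\ell,\delta}$ blocks of scale $(\ell,\delta)$ have been flagged by round $n$, set
$$G_n:=\max_{(\ell,\delta)}\frac{\Lambda}{2\epsilon\delta}\big(F^{\ell,\delta}_n-\Lambda\big)^+ .$$

## V. Regret Analysis

Fix an instance in $\mathcal H(\alpha,L)$. Constants may depend on $K,d,\alpha,L$ and $b$, and $\tilde O$ hides powers of $\ln T$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(T^{-j})$ for every $j$, uniformly over instances, arrivals and phases. This property survives intersections of polynomially many events.

We use two standard inequalities. If $X_t\in[0,1]$ is adapted with conditional mean $\bar X_t$, then w.o.p., for all $n\le T$,
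$$\sum_{t\le n}X_t\le2\sum_{t\le n}\bar X_t+\Lambda,\qquad \sum_{t\le n}\bar X_t\le2\sum_{t\le n}X_t+2\Lambda.\tag{4}$$
If $\xi_t\in[-1,1]$ are martingale differences, $u_t$ is predictable and $c>0$ is fixed, then w.o.p., for all $n\le T$,
$$\Big|\sum_{t\le n}u_t\xi_t\Big|\le c\sum_{t\le n}u_t^2+\Lambda/c.\tag{5}$$
They follow from the maximal inequality for the supermartingales $\exp\sum(X_t-2\bar X_t)$, $\exp\sum(\bar X_t/2-X_t)$ and $\exp\sum(\pm cu_t\xi_t-c^2u_t^2)$. When $\sum u_t^2$ has a deterministic bound $A$, optimizing $c$ in (5) gives $2\sqrt{\Lambda A}$.

To analyze a phase, we condition on the history at its start and let it run uninterrupted to the horizon. The actual phase is an initial segment of this run. Put $\nu_a:=(\mu^1_a+\lambda\mu^2_a)/2$ and $e_t:=\nu_{\hat a_t}(x_t)-\hat\nu_{t,\hat a_t}$, and define
$$
\rho^i_n:=\sum_{t\le n}\big(\mu^i_*-\mu^i_{\hat a_t}\big)(x_t),\qquad
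S_n:=\sum_{t\le n}\big(\max_a\nu_a-\nu_{\hat a_t}\big)(x_t),\qquad
E_n:=\sum_{\text{test }t\le n}e_t^2 .
$$
Since $\max_a\nu_a(x)\ge\nu_{a^*(x)}(x)$,
$$\rho^1_n+\lambda\rho^2_n\le2S_n.\tag{6}$$
On a cube of $\mathcal P_\ell$, each $\mu^i_a$ and each $\nu_a$ varies by at most $v_\ell:=Ld^{\alpha/2}M_\ell^{-\alpha/d}$.

The first lemma controls the weighted regret by the squared error.

**Lemma 1.** In both arrival models, w.o.p., $S_n=O(\Lambda U+\gamma E_n)$ for all $n$. If $U\ge T^{s(\alpha)}$, then also $E_n=O(\Lambda^2M)$ for all $n$.

*Proof.* See Appendix A. ∎

The next lemma shows that the alarm measures the squared error, even for budgets too small to learn the instance. This is where $h$ arises.

**Lemma 2.** For oblivious contexts, if $U\ge T^{h(\alpha)}$, then w.o.p. $|Q_n-E_n|\le E_n/2+O(\Lambda^2M)$ for all $n$.

*Proof.* See Appendix B. ∎

The monitor does not overstate the dominant regret, and its accuracy adapts to $\alpha$. Let $V:=T^{s(\alpha)}$ for oblivious contexts and $V:=TB^{-\alpha/(2\alpha+d)}$ for reactive contexts.

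**Lemma 3.** W.o.p., $G_n\le\rho^1_n\le\tilde O(G_n+B+V)$ for all $n$. The expected number of audited rounds in a phase is $\tilde O(B)$.

*Proof.* See Appendix C. ∎

**Theorem 1.** In either arrival model, for every $L$ and every $\alpha$ with $\tau(\alpha)\le b$, WH-MAB satisfies
$$\mathbb E[\mathrm{Reg}^1(T)]\le\tilde O\big(B+T^{s(\alpha)}+V\big),\qquad \mathbb E[\mathrm{Reg}^2(T)]\le\tilde O\big(B+T^{s(\alpha)}\big).$$
Hence it attains $\theta^{\rm ob}_b$ for oblivious contexts and $\theta^{\rm re}_b$ for reactive contexts.

*Proof.* Let $T$ be large. There are at most $T$ nonempty phases, so w.o.p. the applicable lemmas hold in all of them. We work on this event, whose complement contributes $O(1)$ to the expectations. Write $W:=\Lambda^4U$.

*Step 1: every phase satisfies $2S_n\le W$ up to and including its last round.* For reactive contexts, $U=B\ge T^{s(\alpha)}$, so $E_n=O(\Lambda^2M)$ by Lemma 1. For oblivious contexts, the alarm has not rung before round $n$, so $Q_{n-1}\le\Lambda^3M$. Lemma 2 then gives $E_n\le E_{n-1}+1=O(\Lambda^3M)$. In both cases Lemma 1 gives $S_n=O(\Lambda^3U)\le W/2$.

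*Step 2: the budget stays small.* For oblivious contexts with $U\ge T^{s(\alpha)}$, Lemmas 1 and 2 give $Q_n=O(\Lambda^2M)$, so the alarm does not ring. Thus in both models $U\le\max\{B,2T^{s(\alpha)}\}$ throughout, and $U$ takes $O(\ln T)$ values.

*Step 3: the non-dominant objective.* Fix a value of $U$ and number its phases $0,\dots,J$. Phase $j$ has weight $2^{-j}$. Let $\rho^i(j)$ be its final value of $\rho^i_n$.

For $j<J$, the phase ended with $G\ge3W$, so $\rho^1(j)\ge3W$ by Lemma 3. For the last phase we use only $\rho^1(J)\ge0$. By (6) and Step 1,
$$\rho^2(j)\le-2^{j+1}W\quad(j<J),\qquad \rho^2(J)\le2^JW.\tag{7}$$
If $J\ge1$, the surplus of phase $J-1$ cancels the loss of phase $J$. In every case, $\sum_j\rho^2(j)\le W$.

*Step 4: the dominant objective.* Since $\rho^2(j)\ge-T$, (7) also gives $J\le\log_2T$. Before the last round of a phase we have $G<3W$. Lemma 3 therefore gives $\rho^1(j)\le1+\tilde O(W+B+V)$.

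Now sum over phases and budgets. Each component of the actual regret exceeds that of the recommendations by at most the number of audited rounds. There are $O(\ln^2T)$ phases on our event, so audits contribute $\tilde O(B)$ in expectation. This proves both bounds. When $\tau(\alpha)>b$, the exponent $1$ in (1) and (2) is trivial. ∎

**Remark 1.** The Pareto regret is at most $\mathrm{Reg}^1(T)$ [1, proof of Theorem 3], so the first bound also holds for it.

## VI. Lower Bounds and the Attainable Exponents

### A. The Instances

For $\eta\in[0,1/2]$ and a function $f$ with $|f|\le1/2$, define the instance $\mathcal I(\eta,f)$ as follows. Arm 1 has the deterministic reward $(\frac12-\eta,1)$. Every other arm has a Bernoulli dominant reward with mean $\frac12+f(x)$, and non-dominant reward $0$. If arm 1 is selected $N$ times, then
$$\mathrm{Reg}^2(T)=\#\{t:f(x_t)\le-\eta\}-N.\tag{8}$$

For $0<\delta\le\min\{1/8,L/10\}$, let $m:=\lfloor(L/(10\delta))^{1/\alpha}\rfloor$, and split $[0,1]^d$ into $m^d$ equal cubes. Then
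$$m^d\ge c_0\delta^{-d/\alpha},\qquad c_0:=2^{-d}(L/10)^{d/\alpha}.\tag{9}$$
In a cube $p$ with center $\bar x_p$, use local coordinates $z=2m(x-\bar x_p)\in[-1,1]^d$. Given signs $\sigma=(\sigma_p)$, set
$$f_\sigma(x):=\delta\,(\sigma_p-z_1)\min\{1,\,2(1-\|z\|_\infty)\}.$$
This function vanishes on cube boundaries, is bounded by $2\delta$, and is $10m\delta$-Lipschitz. Hence
$$|f_\sigma(x)-f_\sigma(x')|\le10\delta\min\{1,m\|x-x'\|\}\le L\|x-x'\|^\alpha,$$
and $\mathcal I(\eta,f_\sigma)\in\mathcal H(\alpha,L)$. The *mixture* is this instance with independent uniform signs.

We use the following reactive *matching rule*. Keep a number $q_p$, initially $0$, for each cube. In each round take the first cube with $|q_p|\le1/2$, and present its point with local coordinates $(q_p,0,\dots,0)$. Call such a round *active*. If $a_t\ne1$, update
$$q_p\leftarrow q_p+2\delta(2r^1_t-1)(1-q_p^2).\tag{10}$$
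If no such cube remains, present the origin, where $f_\sigma=0$. The rule does not depend on $\sigma$.

**Lemma 4.** Under the matching rule, the following hold for every algorithm.

(i) The history has the same law under the mixture as under the constant instance $\mathcal I(\eta,0)$.

(ii) Under the mixture, given the history, the signs are independent with means $q_p$.

(iii) If $m^d\ge32\delta^2\,\mathbb E[T-N]$, then all rounds are active with probability at least $1/2$.

*Proof.* We prove (i) and (ii) by induction on the round. Only an active round with $a_t\ne1$ produces a reward whose law depends on $\sigma$. In such a round, $Y:=2r^1_t-1$ has likelihood
$$\tfrac12\big(1+2\delta Y(\sigma_p-q_p)\big).$$
Its posterior average is $1/2$, which is the likelihood under $\mathcal I(\eta,0)$. It involves only $\sigma_p$, so the signs stay independent. By Bayes' rule, the new mean of $\sigma_p$ is $q_p+2\delta Y(1-q_p^2)$, which is (10).

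For (iii), each update is a centered step of size at most $2\delta$. Hence $\mathbb E\sum_pq_p^2\le4\delta^2\mathbb E[T-N]$ at the horizon. An inactive round requires $\sum_pq_p^2>m^d/4$ from then on. Markov's inequality completes the proof. ∎

### B. The Lower Bounds

**Theorem 2.** For each $\alpha,L,d$ there is $c>0$ such that the following hold for all large $T$ and every algorithm.

(a) In either arrival model, suppose that $\mathbb E[\mathrm{Reg}^1(T)]\le cT^{\tau(\alpha)}$ for all constant instances and all arrivals. Then $\mathbb E[\mathrm{Reg}^2(T)]\ge T/16$ for some instance in $\mathcal H(\alpha,L)$ and some arrivals.

(b) For reactive contexts, suppose that $\mathbb E[\mathrm{Reg}^2(T)]\le R$ for all constant instances and all arrivals, where $R\ge1$. Then $\mathbb E[\mathrm{Reg}^1(T)]\ge cTR^{-\alpha/(2\alpha+d)}$ for some instance in $\mathcal H(\alpha,L)$ and some arrivals.

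(c) In either arrival model, $\mathcal R_T(\alpha,L)\ge cT^{s(\alpha)}$.

Part (c) is the classical single-objective bound [2], [3], included for completeness.

*Proof.* In each part it suffices to bound the regret under a mixture.

(a) Let $\eta:=16cT^{\tau(\alpha)-1}$ and $\delta:=2\eta$. On $\mathcal I(\eta,0)$ we have $\mathrm{Reg}^1(T)=\eta N$, so $\mathbb E[N]\le T/16$ there.

*Reactive contexts.* Here $\delta=32cT^{-\alpha/(2\alpha+d)}$, so (9) gives $m^d\ge32\delta^2T$ for small $c$. Use the matching rule. By Lemma 4, $\mathbb E[N]\le T/16$ under the mixture too, and at least $T/2$ rounds are active in expectation.

In an active round, $\sigma_p=-1$ has conditional probability $(1-q_p)/2\ge1/4$. In that case $f_\sigma(x_t)=-\delta(1+q_p)\le-\eta$. By (8), $\mathbb E[\mathrm{Reg}^2(T)]\ge T/8-T/16$.

*Oblivious contexts.* Here $\delta=32c\max\{T^{-\alpha/d},T^{-2\alpha/(4\alpha+d)}\}$. For small $c$, (9) gives
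$$m^d\ge T\quad\text{or}\quad m^d\ge80\delta^4T^2.$$
Let the contexts cycle through the centers, visiting $\bar x_p$ exactly $n_p$ times. Consider the $T$ Bernoulli rewards that an arm other than 1 would return. The history is a function of these and of the learner's randomness. As in [10], the $\chi^2$-divergence of their law under the mixture from their law under $\mathcal I(\eta,0)$ satisfies
$$1+\chi^2=\prod_p\frac{(1+4\delta^2)^{n_p}+(1-4\delta^2)^{n_p}}2\le\exp\Big(8\delta^4\sum_pn_p^2\Big).$$
If $m^d\ge T$, then every $n_p\le1$ and the product equals $1$. Otherwise $\sum_pn_p^2\le2T^2/m^d$, so $\chi^2\le e^{1/5}-1<1/4$.

In both cases the total variation distance is at most $\frac12\sqrt{\chi^2}\le1/4$. So $\mathbb E[N]\le5T/16$ under the mixture. The first term of (8) has mean $T/2$, and therefore $\mathbb E[\mathrm{Reg}^2(T)]\ge3T/16$.

(b) Take $\eta=0$ and $\delta=c_1R^{-\alpha/(2\alpha+d)}$, with $c_1$ small enough that $\delta$ is admissible and (9) gives $m^d\ge32\delta^2R$. Use the matching rule. On $\mathcal I(0,0)$ we have $\mathrm{Reg}^2(T)=T-N$, so Lemma 4(iii) applies.

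In an active round of the mixture, every arm has conditional mean $1/2$ in the dominant objective. The conditional mean of $\mu^1_*(x_t)$ is
$$\frac12+\frac{1+q_p}2\,\delta(1-q_p)\ge\frac12+\frac{3\delta}8 .$$
Hence $\mathbb E[\mathrm{Reg}^1(T)]\ge3\delta T/16$.

(c) Take $\eta=0$ and $\delta=c_1T^{-\alpha/(2\alpha+d)}$, so that $m^d\ge32\delta^2T$, and cycle through the centers. The current center has been visited at most $T/m^d$ times before. Given the other signs, the two values of its sign yield histories at Kullback–Leibler divergence at most $16\delta^2T/m^d\le1/2$. By Pinsker's inequality, the learner loses $\delta$ with probability at least $1/4$ in every round. ∎

### C. The Characterization

**Theorem 3.** A function $\theta$ is attainable for oblivious contexts if and only if $\theta\ge\theta^{\rm ob}_b$ for some $b\in[2/3,1]$. It is attainable for reactive contexts if and only if $\theta\ge\theta^{\rm re}_b$ for some $b\in[2/3,1]$.

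*Proof.* Sufficiency is Theorem 1, and is trivial for $b=1$.

For necessity, take an algorithm that attains $\theta$, and set
$$b:=\limsup_{T\to\infty}\frac{\ln\mathcal R_T(1,1)}{\ln T}.$$
Then $b\le1$, and Theorem 2(c) gives $b\ge s(1)\ge2/3$. As the means lie in $[0,1]$, we have $\mathcal H(1,1)\subseteq\mathcal H(\alpha,1)$. So $\theta(\alpha)\ge b$ for every $\alpha$.

On constant instances both expected regrets are at most $T^{b+o(1)}$. If $\tau(\alpha)>b$, Theorem 2(a) therefore forces $\theta(\alpha)=1$. Parts (c) and (b) supply the remaining terms of (1) and (2), respectively. ∎

**Corollary 1.** For reactive contexts and known $\alpha,L$, the minimax 2D regret is $T^{(2\alpha+d)/(3\alpha+d)}$ up to logarithmic factors. In particular, the exponent of MOC-MAB is optimal.

*Proof.* Let $b=(2\alpha+d)/(3\alpha+d)$, which solves $b=1-b\alpha/(2\alpha+d)$ and exceeds $s(\alpha)$. Apply Theorem 1, and Theorem 2(b) with $R=T^b$. ∎

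Call an algorithm *optimal at* $\beta$ if it has the minimax exponent on the classes $\mathcal H(\beta,L)$.

**Corollary 2.** Fix $\beta\in(0,1]$, and let
$$\alpha_*:=\max\Big\{\frac\beta2,\frac{\beta d}{2\beta+d}\Big\}\ \text{(oblivious)},\qquad \alpha_*:=\frac{\beta d}{\beta+d}\ \text{(reactive)}.$$

(i) Every algorithm that is optimal at $\beta$ has $\mathcal R_T(\alpha,L)\ge T/16$ for each $\alpha<\alpha_*$, each $L$ and all large $T$.

(ii) For oblivious contexts, one algorithm is optimal at every $\alpha\in[\alpha_*,\beta]$.

(iii) For reactive contexts, one algorithm is optimal at $\beta$ and has an exponent below $1$ at every $\alpha\ge\alpha_*$. No algorithm is optimal at two different values.

*Proof.* By Theorem 1, Theorem 2(c) and Corollary 1, the minimax exponent at $\beta$ is $b=s(\beta)$ for oblivious contexts and $b=(2\beta+d)/(3\beta+d)$ for reactive contexts. In each case $\tau(\alpha)\le b$ is equivalent to $\alpha\ge\alpha_*$. Theorem 2(a) gives (i), and Theorem 1 gives the positive statements.

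For the last claim, let $\alpha<\beta$. By Theorem 2(b), optimality at $\beta$ forces an exponent of at least $1-b\alpha/(2\alpha+d)$ at $\alpha$. This exceeds $(2\alpha+d)/(3\alpha+d)$. ∎

For example, take $d=2$ and oblivious contexts. One algorithm has regret $\tilde O(T^{3/4})$ at $\alpha=1$ and $\tilde O(T^{5/6})$ at $\alpha=1/2$, and both rates are optimal. At $\alpha=0.49$, every algorithm with the first guarantee has linear regret.

## VII. Conclusion

We determined all attainable 2D regret exponents of CMAB-DO under unknown smoothness, in both arrival models. A learner need not know $\alpha$, but it must commit to a smallest value. That commitment fixes its regret on the smoothest instances, and below it the worst-case regret is linear.

The results are minimax statements, so the hard instances depend on $T$. We have not optimized the logarithmic factors or the dependence on $K$ and $L$. The upper bounds rely on the signed definition of $\mathrm{Reg}^2$ in [1]. We leave open the attainable exponents when only the positive part of each term is counted.

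## Appendix A: Proof of Lemma 1

We first recall the inverse gap weighting inequality [16]. Fix a round and suppress $t$ and $x_t$. Let $a^\circ$ maximize $\nu_a$, and put $g_a:=\max_{a'}\hat\nu_{a'}-\hat\nu_a$ and $\varepsilon_a:=\nu_a-\hat\nu_a$. Then
$$\sum_a\pi_a(\nu_{a^\circ}-\nu_a)=\sum_a\pi_ag_a-\sum_a\pi_a\varepsilon_a+\varepsilon_{a^\circ}-g_{a^\circ}.$$
By (3), $\sum_a\pi_ag_a\le(K-1)/\gamma$, and $1/\pi_a\le K+\gamma g_a$ for every $a$. Also
$$-\varepsilon_a\le\frac{\gamma\varepsilon_a^2}2+\frac1{2\gamma},\qquad \varepsilon_{a^\circ}\le\frac{\gamma\pi_{a^\circ}\varepsilon_{a^\circ}^2}2+\frac1{2\gamma\pi_{a^\circ}}.$$
Combining these gives
$$\sum_a\pi_a(\nu_{a^\circ}-\nu_a)\le\frac{2K}\gamma+\gamma\sum_a\pi_a\varepsilon_a^2 .$$
The left side is the conditional mean of the increment of $S_n$. The last sum is three times the conditional mean of the increment of $E_n$. Applying (4) to both yields
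$$S_n=O\big(T/\gamma+\gamma E_n+\gamma\Lambda\big)=O(\Lambda U+\gamma E_n),$$
since $T/\gamma=U$ and $1\le\gamma\le U$.

For the second claim, let $N_t$ be the number of samples averaged in $\hat\nu_{t,\hat a_t}$. Apply (5) to the first $j$ training samples of each cube and arm, for each $j\le T$. W.o.p., for all $t$,
$$e_t^2\le O\big(\Lambda/(1+N_t)\big)+2v_{\ell(M)}^2 .$$
The sum of $1/(1+N_t)$ over training rounds is at most $KM(1+\ln T)$. The corresponding sum over test rounds has the same conditional means, so it is $O(\Lambda M)$ by (4). Thus
$$E_n=O\big(\Lambda^2M+TM^{-2\alpha/d}\big).$$
If $U\ge T^{s(\alpha)}$, then $M\ge T^{d/(2\alpha+d)}$, so $TM^{-2\alpha/d}\le M$. ∎

## Appendix B: Proof of Lemma 2

Let $\mathcal G$ be generated by the labels, recommendations and training rewards of the uninterrupted phase. With oblivious contexts, test rewards influence none of these. Given $\mathcal G$, the quantities $e_t$ and $P_t$ are therefore fixed, and the test noises $\xi_t:=y_t-\nu_{\hat a_t}(x_t)$ are independent and centered. We condition on $\mathcal G$. All sums below run over test rounds.

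Let $\zeta_t$ be the average of $\xi$ over $P_t$. Let $\omega_t$ be the average of $\nu_{\hat a_t}(x_{t'})$ over $t'\in P_t$, minus $\nu_{\hat a_t}(x_t)$. The summand of $Q_n$ equals $(e_t+\xi_t)(e_t+\omega_t+\zeta_t)$, so
$$Q_n-E_n=\sum_{t\le n}e_t\omega_t+\sum_{t\le n}e_t\zeta_t+\sum_{t\le n}(e_t+\omega_t)\xi_t+\sum_{t\le n}\zeta_t\xi_t.\tag{11}$$

*The bias $\omega$.* At most $K$ rounds have $P_t=\emptyset$, and in those $|\omega_t|\le1$. A round that uses a cube of depth $j$ has $|\omega_t|\le v_j$. If $j<k$, it is the first test round of its arm in its cube of depth $j+1$, so there are at most $KM_{j+1}$ such rounds. Hence
$$\|\omega\|^2\le K+\sum_{j<k}KM_{j+1}v_j^2+Tv_k^2=O\big(\Lambda(1+TM_k^{-2\alpha/d})\big).$$
Here we used $M_j^{1-2\alpha/d}\le\max\{1,M_k^{1-2\alpha/d}\}$ and $M_k\le T$. By the choice of $k$,
$$TM_k^{-2\alpha/d}=O\big(\max\{T^{1-2\alpha/d},\,TM^{-4\alpha/d}\}\big).$$
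The hypothesis $U\ge T^{h(\alpha)}$ says exactly that $M\ge\max\{T^{1-2\alpha/d},T^{d/(4\alpha+d)}\}$. So both terms are at most $M$, and $\|\omega\|^2=O(\Lambda M)$.

*The averaged noise $\zeta$.* Write $\zeta=\Gamma\xi$, where $\Gamma_{tt'}=1/|P_t|$ for $t'\in P_t$ and $\Gamma_{tt'}=0$ otherwise. Rounds that use the same cube and arm have distinct values of $|P_t|$. Their values of $1/|P_t|$ therefore sum to at most $1+\ln T$.

Each context lies in $k+1$ of the cubes considered. So the column sums of $\Gamma$ are at most $(k+1)(1+\ln T)=O(\Lambda)$. The row sums are at most $1$, and Schur's test gives $\|\Gamma\|_{\rm op}^2=O(\Lambda)$.

There are at most $2M_k\le2M^2$ cubes of depth at most $k$. By (5), w.o.p. $\zeta_t^2\le4\Lambda/|P_t|$ whenever $P_t\neq\emptyset$. Hence $\|\zeta\|^2=O(\Lambda^2M^2)$.

*The four terms.* W.o.p., for every $n$, the terms of (11) are bounded in absolute value as follows.

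1. The first is at most $E_n/8+2\|\omega\|^2$.
2. The second is a linear form in $\xi$ with fixed coefficients of squared norm at most $\|\Gamma\|_{\rm op}^2E_n$. By (5) it is $O(\Lambda\sqrt{E_n})\le E_n/8+O(\Lambda^2)$.
3. By (5), the third is at most $2\sqrt\Lambda(\sqrt{E_n}+\|\omega\|)\le E_n/8+O(\Lambda M)$.
4. Since $\zeta_t$ is predictable, (5) with $c=1/M$ bounds the fourth by $\|\zeta\|^2/M+\Lambda M=O(\Lambda^2M)$.

Adding these bounds proves the lemma. ∎

## Appendix C: Proof of Lemma 3

*Reactive contexts.* The expected number of audits is at most $\epsilon T=B$. For a fixed map $\phi$, the difference between
$$\frac3\epsilon\sum_{\text{audited }t\le n}Z_t(\phi(x_t))\qquad\text{and}\qquad A_n(\phi):=\sum_{t\le n}\big(\mu^1_{\phi(x_t)}-\mu^1_{\hat a_t}\big)(x_t)$$
is a martingale. Its increments are $O(1/\epsilon)$, and its total conditional variance is $O(T/\epsilon)$. By Freedman's inequality [22], its maximum absolute value is $O(\sqrt{Tu/\epsilon}+u/\epsilon)$ with probability at least $1-2e^{-u}$.

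Take $u=M_\ell\ln K+\Lambda$ and a union bound over the $K^{M_\ell}$ maps of depth $\ell$. Since $M_\ell\le B$, w.o.p. all deviations are $O(\Lambda T\sqrt{M_\ell/B})$, which is at most $w_\ell$ for large $T$. As $A_n(\phi)\le\rho^1_n$ and $\rho^1_n\ge0$, we get $G_n\le\rho^1_n$.

Now take $\ell=\ell(B^{d/(2\alpha+d)})$, and let $\phi$ maximize $\mu^1$ at the center of each cube. Then
$$\rho^1_n\le A_n(\phi)+2Tv_\ell\le G_n+2w_\ell+2Tv_\ell=G_n+\tilde O(V).$$

*Oblivious contexts.* Condition on $\mathcal G$ as in Appendix B. The blocks are then fixed and their marks are independent. There are $O(\Lambda)$ scales, so the expected number of audits is $O(\Lambda B)$.

Fix a scale $(\ell,\delta)$, and write $F_n$ for $F_n^{\ell,\delta}$. For a complete block $I$, put
$$D_I:=\max_{a'}\sum_{t\in I}\big(\mu^1_{a'}-\mu^1_{\hat a_t}\big)(x_t).$$
Given the marks, Hoeffding's inequality shows that the statistic $\max_{a'}\sum_{t\in I}Z_t(a')$ of a marked block is within $\Lambda/\delta$ of $D_I$, except with probability $2Ke^{-\Lambda/(2K^2)}$. So w.o.p. every flagged block has $D_I\ge\Lambda/\delta$, and every complete marked block with $D_I\ge3\Lambda/\delta$ is flagged.

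Let $C_n(j)$ count the blocks, marked or not, that are complete by round $n$ and have $D_I\ge j\Lambda/\delta$. Applying (4) to the marks gives
$$F_n\le2\epsilon C_n(1)+\Lambda,\qquad \epsilon C_n(3)\le2F_n+2\Lambda .$$
The blocks of one scale are disjoint, so $(\Lambda/\delta)C_n(1)\le\rho^1_n$. The first inequality therefore gives $G_n\le\rho^1_n$. The second gives
$$\frac\Lambda\delta C_n(3)\le4G_n+\frac{4\Lambda^2}{\epsilon\delta}\le4G_n+4\Lambda^2B,\tag{12}$$
because $\delta\ge\epsilon$, and $\epsilon^{-2}\le B$ for $b\ge2/3$.

It remains to bound $\rho^1_n$ from above. Take $\ell=\ell(T^{d/(2\alpha+d)})$ and $\delta_0:=\max\{\epsilon,T^{-\alpha/(2\alpha+d)}\}$. For $p\in\mathcal P_\ell$ and $a\in\mathcal A$, let
$$\Delta_{p,a}:=\max_{a'}\inf_{x\in p}\big(\mu^1_{a'}(x)-\mu^1_a(x)\big)\in[0,1].$$
A round with $x_t\in p$ and $\hat a_t=a$ adds at most $\Delta_{p,a}+2v_\ell$ to $\rho^1_n$. The terms $2v_\ell$, together with the pairs that have $\Delta_{p,a}<6\delta_0$, contribute $O(B+T^{s(\alpha)})$ in total.

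Every other pair satisfies $3\delta\le\Delta_{p,a}<6\delta$ for a dyadic $\delta\in[\delta_0,1]$. Each of its complete blocks at scale $(\ell,\delta)$ has $D_I\ge3\Lambda/\delta$, and it has at most one incomplete block. For a given $\delta$, the sum of $\Delta_{p,a}$ over the probe rounds of such pairs is thus at most
$$\frac{6\Lambda}\delta\big(C_n(3)+KM_\ell\big)=\tilde O\big(G_n+B+T^{s(\alpha)}\big),$$
by (12) and $M_\ell/\delta_0\le T^{s(\alpha)}$.

Summing over the $O(\ln T)$ values of $\delta$ bounds the part of $\rho^1_n$ that comes from probe rounds. Finally, apply (4) to the labels, without conditioning on $\mathcal G$. It shows that w.o.p. $\rho^1_n$ is at most six times that part plus $6\Lambda$. ∎
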